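\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\labelindent\relax
\usepackage{enumitem}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}

\title{\LARGE \bf A Short Proof of Convergence to the Core for\\ the Bipartite $B$-Matching Proposals Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In a bipartite $B$-matching problem, each node may hold several matches, up to its $B$-value, and shares the weight of each match with its partner. Hamed and Shamma introduced dynamics in which nodes propose at random and adjust their aspirations on a fixed grid that contains the weights. Their main theorem states that, if no $B$-value exceeds the number of possible partners, the dynamics converge to the core with probability one. Their proof simulates a Hungarian-type algorithm by proposals. We give a short, self-contained proof with no such simulation. If the current matching has maximum weight, one potential function guides the dynamics to the core. The general case reduces to this one by deleting a single edge and using induction. The proof holds for every way of breaking ties and on every finite bipartite graph.
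\end{abstract}

\section{INTRODUCTION}

Matchings describe multi-agent systems in which value is created by pairs, such as a robot and a task or a firm and a worker. When each agent can hold a bounded number of partnerships, the model is a $B$-matching. An outcome is in the core if no group of agents can earn more by matching among themselves. On bipartite graphs, core outcomes exist in both the one-to-one setup \cite{SS} and the many-to-many setup \cite{Sot}, \cite{BKPW}.

The authors in \cite{HS} showed that agents can find such an outcome without a coordinator. In their $B$-Matching Proposals dynamics, a random agent proposes to a random potential partner. It raises an aspiration if the proposal succeeds, and it lowers an unfulfilled aspiration if the proposal fails. Their main result \cite[Theorem 2]{HS} is convergence to the core with probability one. It assumes that the weights and aspirations lie on a common grid and that no agent's capacity exceeds its number of possible partners. Aspiration dynamics for the one-to-one setup were analyzed earlier in \cite{NP} and \cite{BLMA}.

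The difficulty is to show that some sequence of proposals leads from any state to the core. The proof in \cite{HS}, the only one we know for these dynamics, first develops and verifies a centralized algorithm, Paths Transfers. That algorithm has two nested loops and four cases on an equality graph. Each case is then translated into proposals, and the last needs repeated rounds of breaking and restoring matches across the layers of an alternating tree. Pairwise stability has to be established at the start and recovered after each operation.

Our proof does not maintain stability, and it moves nothing along paths or trees. It rests on two observations. First, suppose that the matching has maximum weight. Then an underpaid node can accept an outside proposal and win its old partners back on better terms, so that the matching is restored and the total underpayment is smaller. Second, a matching of maximum weight can be reached by induction: delete an edge that some optimal matching avoids, and let the smaller problem converge. These observations are Propositions \ref{prop:optimal} and \ref{prop:all}. Neither needs control over which partner a node drops when several are tied, a choice that \cite{HS} leaves unspecified.

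Several ingredients come from earlier work. Proving convergence by exhibiting a path to stability, built through smaller markets, goes back to \cite{RV}. Such paths were constructed for one-to-one markets with payments in \cite{CFY}-\cite{KP}. The authors in \cite{BBGKP} and \cite{KP} steer toward a stable outcome fixed in advance, and our use of fixed prices follows that idea. The device of proposing twice along a tight edge is from \cite{HS}. Propositions \ref{prop:core} and \ref{prop:absorbing} and the final probability estimate also follow \cite{HS}, and Proposition \ref{prop:prices} is classical duality. We include their short proofs, so no result about matchings is assumed.

Section II fixes the notation, and Section III constructs the prices. Section IV recalls the dynamics, whose convergence is proved in Section V. Section VI traces the main step on a small example, and Section VII concludes.

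\section{PRELIMINARIES}

\subsection{Definitions}

In \cite{HS}, the weights and aspirations are multiples of a grid width $\epsilon>0$. We divide by $\epsilon$, so that they are all integers.

\begin{definition}
An \textbf{instance} is a finite bipartite graph with nodes $G=U\cup V$ and edges $E\subseteq U\times V$, together with weights $W:E\to\mathbb{Z}_{\geq0}$ and $B$-values $B:G\to\mathbb{Z}_{\geq0}$. A \textbf{$B$-matching} is a set $M\subseteq E$ with at most $B(g)$ edges at each node $g$. It is \textbf{maximum} if its total weight $W(M)$ is as large as possible.
\end{definition}

We write the two ends of an edge in either order. The graph in \cite{HS} is complete. We allow missing edges and zero $B$-values because the induction creates them.

\begin{definition}
Give each node $g$ the copies $g_1,\dots,g_{B(g)}$. A \textbf{state} consists of an aspiration $a_{g,k}\in\mathbb{Z}_{\geq0}$ for each copy $g_k$ and a $B$-matching $M$ whose edges each occupy one copy at either end. No copy is occupied twice, and the aspirations of the two copies occupied by an edge add up to its weight. An unoccupied copy is \textbf{free}.
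\end{definition}

These are the feasible states of \cite{HS}, so the edge saturation condition of that paper is built in. Throughout, $M$ denotes the matching of the current state.

\begin{definition}
A state is a \textbf{copies-core solution} if it satisfies the following conditions.
\begin{enumerate}[label=\arabic*.]
\item \textbf{Stability:} $a_{u,i}+a_{v,j}\geq W(u,v)$ for all $(u,v)\in E\setminus M$ and all copies $u_i$ and $v_j$.
\item \textbf{Zero gain:} every free copy has aspiration $0$.
\end{enumerate}
\end{definition}

\begin{definition}
The \textbf{reduction} of a state is the pair $(\mathbf{x},M)$, where $x_g=\sum_k a_{g,k}$. It is a \textbf{nodes-core solution} if $M$ is maximum, $\sum_{g\in G}x_g=W(M)$, and $\sum_{g\in S}x_g\geq W(N)$ for every $S\subseteq G$ and every $B$-matching $N$ within $S$.
\end{definition}

\begin{proposition}\label{prop:core}
The reduction of a copies-core solution is a nodes-core solution.
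\end{proposition}

\begin{proof}
Let $N$ be a $B$-matching within $S$. Assign to each edge of $N\cap M$ the two copies it occupies. Then assign to each edge of $N\setminus M$ a copy at either end that has not yet been assigned. There are enough copies because $N$ is a $B$-matching. By stability and the definition of a state, each edge of $N$ weighs at most the sum of its two assigned aspirations. Hence, $W(N)\leq\sum_{g\in S}x_g$. Zero gain gives $\sum_{g\in G}x_g=W(M)$, so the case $S=G$ shows that $M$ is maximum.
\end{proof}

On a complete graph, the following is Assumption 1 of \cite{HS}. We impose it only where it is mentioned.

\begin{assumption}\label{as:degree}
For every node $g$, $B(g)$ is at most the number of edges of $E$ at $g$.
\end{assumption}

\section{NODE PRICES}

The next proposition is complementary slackness for bipartite $B$-matchings, with its standard proof by shortest paths; see \cite{Sch}. The prices appear only in the analysis and are unknown to the agents.

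\begin{proposition}\label{prop:prices}
For every maximum $B$-matching $M^*$, there are prices $\pi_g\in\mathbb{Z}_{\geq0}$, $g\in G$, such that
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=*]
\item $\pi_u+\pi_v\leq W(u,v)$ for $(u,v)\in M^*$,
\item $\pi_u+\pi_v\geq W(u,v)$ for $(u,v)\in E\setminus M^*$, and
\item $\pi_g=0$ if $M^*$ has fewer than $B(g)$ edges at $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Call the nodes in (P3) unfilled. Direct each edge $e\in M^*$ from $V$ to $U$ with length $W(e)$, and each other edge $e$ from $U$ to $V$ with length $-W(e)$. Add a vertex $z$ and, for $u\in U$ and $v\in V$, the following arcs of length zero: $u\to z$ and $z\to v$ always, $z\to u$ if $u$ is unfilled, and $v\to z$ if $v$ is unfilled.

Exchanging the edges inside and outside $M^*$ along a directed cycle can raise the degree only at an unfilled node, and only by one. The result is thus a $B$-matching, whose weight is $W(M^*)$ minus the length of the cycle. So no cycle has negative length, and the least length $d(y)$ of a walk ending at a vertex $y$ is a well-defined integer. Every arc $y\to y'$ of length $\ell$ satisfies $d(y')\leq d(y)+\ell$. With $\pi_u=d(u)-d(z)$ and $\pi_v=d(z)-d(v)$, these inequalities give $\pi\geq0$ and (P1)--(P3).
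\end{proof}

\section{$B$-MATCHING PROPOSALS ALGORITHM}

We now recall the dynamics of \cite{HS}. A node $g$ offers a free copy of least aspiration if it has a free copy, and a copy of least aspiration otherwise. The aspiration of that copy is its \textbf{offer} $o(g)$. We set $o(g)=\infty$ if $B(g)=0$. A proposal from a node $p$ to a neighbor $r$ has one of three effects.

\begin{enumerate}[label=\arabic*.]
\item \textbf{Skip:} If $(p,r)\in M$, nothing happens.
\item \textbf{Success:} If $(p,r)\notin M$ and $o(p)+o(r)<W(p,r)$, the two offered copies dissolve their matches, if any, and match with each other. The aspiration of the copy of $p$ rises to $W(p,r)-o(r)$. No other aspiration changes.
\item \textbf{Failure:} Otherwise, if $p$ has free copies with positive aspirations, it lowers a least such aspiration by $1$.
\end{enumerate}

Each effect turns a state into a state. Ties between copies may be broken by any rule, which may be random and may depend on the past.

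The algorithm in \cite{HS} starts with $M=\emptyset$ and arbitrary aspirations. At every iteration, it draws $p$ uniformly from $G$ and $r$ uniformly from the opposite class. We need only the following property, which this choice has with $\rho=|G|^{-2}$.

\begin{assumption}\label{as:random}
There is a $\rho>0$ such that, at every iteration and given any past, each ordered pair of neighbors is drawn as $(p,r)$ with probability at least $\rho$.
\end{assumption}

\section{$B$-MATCHING PROPOSALS ALGORITHM ANALYSIS}

\begin{definition}
A state is \textbf{absorbing} if no proposal changes it. A state is \textbf{solvable} if, choosing each proposal after seeing the results of the earlier ones, we can reach an absorbing state from it in finitely many proposals, however ties are broken.
\end{definition}

Note that ties affect neither whether a proposal succeeds nor whether it changes the state.

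\begin{thm}\label{thm:main}
Consider any instance and any initial state, under Assumptions \ref{as:degree} and \ref{as:random}. With probability one, the $B$-Matching Proposals algorithm reaches a copies-core solution after finitely many iterations and stays there. The reduction of this state is a nodes-core solution.
\end{thm}

\begin{proof}
The three subsections below show that the absorbing states are the copies-core solutions, that every state is solvable, and that absorption therefore has probability one. The last claim is Proposition \ref{prop:core}.
\end{proof}

\subsection*{I. The absorbing states are the copies-core solutions}

\begin{proposition}\label{prop:absorbing}
In every instance, the matching of an absorbing state is maximum. Under Assumption \ref{as:degree}, the absorbing states are exactly the copies-core solutions.
\end{proposition}

\begin{proof}
In an absorbing state, both proposals along an edge $(u,v)\notin M$ fail and lower nothing. So all free copies of $u$ and $v$ have aspiration $0$, the offers of $u$ and $v$ are their least aspirations, and $o(u)+o(v)\geq W(u,v)$. This proves stability. It also shows that a free copy with positive aspiration can belong only to a node whose edges are all matched. Resetting such copies to $0$ gives a copies-core solution with the same matching, which is maximum by Proposition \ref{prop:core}. Under Assumption \ref{as:degree}, such a node has no free copy, so there is nothing to reset.

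Conversely, in a copies-core solution, each proposal is skipped or fails with nothing to lower.
\end{proof}

\subsection*{II. Every state is solvable}

\begin{proposition}\label{prop:optimal}
In every instance, a state whose matching is contained in a maximum $B$-matching $M^*$ is solvable.
\end{proposition}

\begin{proof}
Fix prices for $M^*$ as in Proposition \ref{prop:prices}. The \textbf{deficit} of a state is the nonnegative integer
\[
D=\sum_{g\in G}\ \sum_{k=1}^{B(g)}\max\{\pi_g-a_{g,k},\,0\}.
\]
Two facts follow directly from the rules.
\begin{enumerate}[label=(\alph*)]
\item A success never increases $D$. It decreases $D$ if the proposer's offer is below its price.
\item If the proposer has a free copy and its offer is above its price, a failure lowers that offer by $1$ and leaves $D$ unchanged.
\end{enumerate}
Starting with $M\subseteq M^*$, we perform the following round.

\textbf{1. Complete the matching.} Treat each $(u,v)\in M^*\setminus M$ in turn. If $W(u,v)=0$, then $\pi_u=\pi_v=0$, and we simply drop the edge from $M^*$, which preserves (P1)--(P3). So let $W(u,v)>0$. Both ends have free copies, since $M\subseteq M^*$. While $o(u)+o(v)>W(u,v)$, some end has its offer above its price by (P1); let it propose to the other end, as in (b). If then $o(u)+o(v)<W(u,v)$, one proposal forms the match. If equality holds, let an end with a positive offer propose twice. The first proposal lowers its offer by $1$, and the second forms the match and restores that aspiration. No match is dissolved, so we reach $M=M^*$ without increasing $D$.

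\textbf{2. Accept an outside proposal.} By (P3), all free copies now belong to nodes of price $0$, so failures do not change $D$. Only finitely many failures in a row can change the state. By making such proposals, we either reach an absorbing state and are done, or reach a state in which some proposal would succeed. Its edge $(p,r)$ is outside $M^*$, so (P2) gives
\[
o(p)+o(r)<W(p,r)\leq\pi_p+\pi_r.
\]
Name the ends so that $o(p)<\pi_p$. By (P3), $p$ has $B(p)$ edges in $M^*$, and hence no free copy. Let $r$ propose to $p$. Now $(p,r)$ is the only matched edge outside $M^*$, it occupies a copy of $p$ with aspiration below $\pi_p$, and $p$ has no free copy.

\textbf{3. Win the partners back.} The three properties just listed imply that $o(p)<\pi_p$ and that some edge $(p,q)\in M^*$ is unmatched. Since $q\neq r$, all matched edges at $q$ lie in $M^*$, so $q$ has a free copy. While $o(p)+o(q)\geq W(p,q)$, (P1) gives
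\[
o(q)>W(p,q)-\pi_p\geq\pi_q,
\]
and we let $q$ propose to $p$, as in (b). Then let $p$ propose to $q$. This succeeds and decreases $D$, by (a). Either it dissolves $(p,r)$, or the three properties still hold and we repeat this step. Since $D$ cannot decrease forever, $(p,r)$ is eventually dissolved.

The round ends with $M\subseteq M^*$ and a smaller deficit. Hence, after finitely many rounds, step 2 reaches an absorbing state.
\end{proof}

\begin{proposition}\label{prop:all}
In every instance, every state is solvable.
\end{proposition}

\begin{proof}
We use induction on $|E|$. Let $M^*$ be a maximum $B$-matching. If $M^*=E$, which includes the case $E=\emptyset$, then Proposition \ref{prop:optimal} applies. Otherwise, fix $e\in E\setminus M^*$.

\textbf{Unmatched case:} Suppose that $e\notin M$, and delete $e$ from the instance. Proposals along the other edges act as before. By induction, they can bring us to a state that is absorbing for the smaller instance. By Proposition \ref{prop:absorbing}, its matching is maximum among the $B$-matchings that avoid $e$. Since $M^*$ is one of these, the matching is also maximum in the original instance, and Proposition \ref{prop:optimal} applies to it.

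\textbf{Matched case:} Suppose that $e\in M$. Delete $e$ and the two copies it occupies, lowering the $B$-values of its ends by one. What remains is a state of a smaller instance, with the same free copies and with offers at least as high as before.

In the original instance, a proposal along another edge either dissolves $e$ or acts as it could in the smaller instance. Indeed, a skip remains a skip, and a failure remains a failure with the same effect. A success that keeps $e$ uses two undeleted copies, and these can also be offered in the smaller instance.

By induction, we can therefore choose proposals until $e$ is dissolved or the state of the smaller instance is absorbing. In the latter event, any proposal that changes the original state must dissolve $e$. So either that state is absorbing, or one more proposal dissolves $e$. Once $e$ is dissolved, the unmatched case applies.
\end{proof}

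\subsection*{III. Absorption has probability one}

Let $K$ bound the weights and the initial aspirations. No proposal raises an aspiration above $K$, so only finitely many states can occur. For each of them, fix a way of choosing proposals given by Proposition \ref{prop:all}. Its possible runs form a finitely branching tree with no infinite branch, and such a tree is finite. Hence, one number $T\geq1$ bounds the lengths of all these runs.

By Assumption \ref{as:random}, given any past, the random proposals follow the choices fixed for the current state until absorption with probability at least $\rho^T$. The probability of not being absorbed after $nT$ iterations is therefore at most $(1-\rho^T)^n$, which tends to zero. This completes the proof of Theorem \ref{thm:main}.

\section{ILLUSTRATION}

We trace the proof of Proposition \ref{prop:optimal} on a small task assignment problem. A robot $p$ has $B(p)=2$, and three tasks $q$, $q'$, and $r$ have $B$-value $1$. The weights are $W(p,q)=W(p,q')=3$ and $W(p,r)=1$. The maximum $B$-matching joins $p$ to $q$ and $q'$, and we may take $\pi_p=1$ and all other prices zero. In the first row below, the matching is maximum but the robot earns nothing.

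\begin{center}
\begin{small}
\begin{tabular}{c|c|c|c|c}
Proposal & Partners of $p$ & $a_{p,1},a_{p,2}$ & $a_q,a_{q'},a_r$ & $D$\\
\hline
start      & $q,\ q'$ & $0,0$ & $3,3,0$ & $2$\\
$r\to p$   & $r,\ q'$ & $0,0$ & $3,3,1$ & $2$\\
$q\to p$   & $r,\ q'$ & $0,0$ & $2,3,1$ & $2$\\
$p\to q$   & $r,\ q$  & $0,1$ & $2,3,1$ & $1$\\
$q'\to p$  & $r,\ q$  & $0,1$ & $2,2,1$ & $1$\\
$p\to q'$  & $q',\ q$ & $1,1$ & $2,2,1$ & $0$\\
$r\to p$   & $q',\ q$ & $1,1$ & $2,2,0$ & $0$
\end{tabular}
\end{small}
\end{center}

When $p$ proposes to $q$, its two copies are tied, and here it drops $q'$ instead of $r$. The deficit decreases in either event, and step 3 is simply repeated. The last row is a copies-core solution.

\section{CONCLUSION}

We reproved the convergence theorem of \cite{HS} with one potential function and an induction on the number of edges. The centralized Paths Transfers algorithm is not needed. For weights and aspirations on a common grid, and under Assumptions \ref{as:degree} and \ref{as:random}, the proof also covers incomplete bipartite graphs, nonuniform proposals, and arbitrary tie-breaking. Like Theorem 2 of \cite{HS}, Theorem \ref{thm:main} states no rate of convergence. The induction may call on two smaller instances, so it does not give the polynomial length that the proof in \cite{HS} asserts for its own sequence of proposals.

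\end{document}
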